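\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection.}{3pt}{}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Lifted Rates for the Full-Memory Bundle Method Are Tight\\ in High Dimension but in No Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate lifting turns the proximal bundle method's quadratic growth guarantee into an $O(1/\epsilon^{3-4/p})$ rate for Lipschitz convex problems with growth exponent $p>2$, where $p=\infty$ means no growth bound. We determine how far these rates can be improved for the classical method with a fixed proximal parameter that keeps all of its cuts, on bounded feasible sets. If the dimension is unrestricted, they are tight up to constants. In every fixed dimension $n$, the worst case is instead $1/\epsilon^{1-2/p}$ up to logarithms, which is the rate of the exact proximal point method. The reason is that at most $O(\log^{n+1}(1/\epsilon))$ null steps can occur in a row before accuracy $\epsilon$ is reached. We construct examples with $\Omega(\log^{n-1}(1/\epsilon))$ such steps. The same examples show that already in dimension $O(\log(1/\epsilon))$, the method's worst case is no better than the subgradient method's guarantee, up to logarithms.
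\end{abstract}

\section{Introduction}
The proximal bundle method~\cite{Lemarechal1975,Wolfe1975} is a standard tool of nonsmooth convex optimization. It imitates the proximal point method, replacing the objective by the maximum of the linearizations (or cuts) seen so far. When this model is too inaccurate to produce descent, the method takes a null step, which adds a cut but does not move. The cost of the imitation is the number of null steps.

The available bounds on this cost are large. For Lipschitz objectives and a fixed proximal parameter, Kiwiel~\cite{Kiwiel2000} proved that $O(1/\epsilon^3)$ iterations give accuracy $\epsilon$. Du and Ruszczy\'nski~\cite{Du2017} obtained $O(1/\alpha^2\epsilon)$, up to a logarithm, under quadratic growth with coefficient $\alpha$. Grimmer~\cite{Grimmer2021} showed that the second guarantee implies the first through a general rate lifting theorem, and that it also yields a rate under every H\"older growth exponent $p>2$. That rate is $O(1/\alpha^{4/p}\epsilon^{3-4/p})$.\footnote{It is printed in~\cite[Table 1]{Grimmer2021} with $2/p$ in place of $4/p$. Substituting $\alpha^{2/p}\epsilon^{1-2/p}$ for $\alpha$ in $1/\alpha^2\epsilon$, as Theorem 2.2 there prescribes, gives the form used here.} D\'iaz and Grimmer~\cite{Diaz2023} derived these bounds directly. For $p>2$ and in the general case, they are polynomially worse than those of the subgradient method.

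Better guarantees are known if one tunes the proximal parameter~\cite{Diaz2023}, changes the descent test~\cite{Liang2021}, or assumes H\"older smoothness~\cite{Liao2026} or piecewise smoothness~\cite{Lin2026}. We ask how much can be gained with none of these changes. The analyses in~\cite{Kiwiel2000,Du2017,Diaz2023} apply even to models with two pieces, and so the natural place to look for a gain is the method that keeps every cut. Table~\ref{tab:rates} shows that the answer depends on the dimension.

\begin{table}[t]
\centering
{\small\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c}
Dimension & General & $p>2$ & Quadratic Growth\\ \hline
Unrestricted & $\Theta(1/\epsilon^3)$ & $\Theta(1/\epsilon^{3-4/p})$ & $\Theta(1/\epsilon)$\\
$n\geq 2\log_2(MD/\epsilon)$ & $\widetilde\Omega(1/\epsilon^2)$ & $\widetilde\Omega(1/\epsilon^{2-2/p})$ & $\widetilde\Theta(1/\epsilon)$\\
Fixed $n$ & $\widetilde\Theta(1/\epsilon)$ & $\widetilde\Theta(1/\epsilon^{1-2/p})$ & $\Omega(\log^{n-1}\frac1\epsilon)$ and $O(\log^{n+2}\frac1\epsilon)$
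\end{tabular}}
\caption{Worst-case iteration counts of the full-memory bundle method on $M$-Lipschitz convex problems of radius $D$, as $\epsilon\to0$ with all other parameters fixed. Tildes hide powers of $\log(1/\epsilon)$, which depend on $n$ in the last row. The last column assumes a proximal parameter $\rho\geq128\alpha/\beta$, where $\beta$ is the descent parameter. The upper bounds in the first two rows were known.}\label{tab:rates}
\end{table}

\paragraph{Our Contribution.}
We prove three results in the setting of Table~\ref{tab:rates}. First, the lifted rates are attained up to constants in high dimension, so keeping every cut does not improve any dimension-free guarantee. Second, in any fixed dimension $n$, a run of null steps before accuracy $\epsilon$ is reached has length $O(\log^{n+1}(1/\epsilon))$. This needs no smoothness, polyhedrality or growth. It lowers the exponent $3-4/p$ to $1-2/p$, which is best possible. Third, we construct problems on which the method steps through the states of an $(n-1)$-digit counter without moving. These show that the power $n+1$ cannot be lowered below $n-1$. They also locate, within a $\log\log$ factor, the dimension at which the improved exponent is lost: it holds for $n=o(\log(1/\epsilon)/\log\log(1/\epsilon))$ and fails for $n\geq2\log_2(MD/\epsilon)$.

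These are statements about the bundle method rather than about oracle complexity, since center of gravity methods need only $O(n\log(1/\epsilon))$ subgradients~\cite{Nesterov2004}. The closest dimension-dependent results that we know are negative. Without the proximal term, the bundle method becomes Kelley's method, which on an example of Nemirovski needs $(1/\epsilon)^{\Omega(n)}$ iterations~\cite[Section XV.1]{HUL1993}. Our second result shows that a proximal parameter as small as $\epsilon/D^2$ reduces this to $O(\log^{n+2}(1/\epsilon))$ for fixed $n$. De Loera, Haddock and Rademacher~\cite{DeLoera2020} showed that Wolfe's related nearest point method, with its minimum norm insertion rule, can take exponentially many steps in $n$.

\paragraph{Outline.}
Section~\ref{sec:theorems} defines the method and problem class and states our results. Section~\ref{sec:proofs} proves the null step bound and then gives the two constructions. The appendix derives the known dimension-free upper bound in our notation.

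\section{Worst-Case Theorems for the Bundle Method}\label{sec:theorems}
Consider minimizing a convex function $f\colon\RR^n\to\RR$ over a closed convex set $Q$, with minimum value $f_*$ attained on $X_*$. An oracle returns a subgradient $g(z)\in\partial f(z)$ at each $z\in Q$. The method has a proximal parameter $\rho>0$ and a descent parameter $\beta\in(0,1)$, and starts from $z_0=x_0\in Q$. Each queried point $z_i$ gives a cut $\ell_i(z)=f(z_i)+\langle g(z_i),z-z_i\rangle$. Iteration $k\geq1$ computes
\begin{equation}\label{eq:method}
z_k=\argmin_{z\in Q}\Big\{f_k(z)+\frac\rho2\|z-x_{k-1}\|^2\Big\},\qquad\text{where } f_k=\max_{0\leq i<k}\ell_i\ .
\end{equation}
We call $x_{k-1}$ the center of this iteration. If
\begin{equation}\label{eq:test}
f(x_{k-1})-f(z_k)\geq\beta\big(f(x_{k-1})-f_k(z_k)\big)\ ,
\end{equation}
the method takes a descent step $x_k=z_k$. Otherwise it takes a null step $x_k=x_{k-1}$. The right side of~\eqref{eq:test} is at least $\beta\Delta(x_{k-1})$, where
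$$\Delta(x)=f(x)-\min_{z\in Q}\Big\{f(z)+\frac\rho2\|z-x\|^2\Big\}\geq0$$
is the proximal gap.

\subsection{Formalization of the Problem Class}
Fix $M,D,\alpha>0$ and $p\in[2,\infty]$. We consider problems satisfying the following assumptions.
\begin{itemize}
\item[(B1)] Every subgradient of $f$ at a point of $Q$ has norm at most $M$.
\item[(B2)] The set $Q$ lies in the ball $B(x_*,D)$ for some $x_*\in X_*$.
\item[(B3)] If $p<\infty$, then $f(x)\geq f_*+\alpha\,\mathrm{dist}(x,X_*)^p$ for all $x\in Q$.
\end{itemize}
Let $T_n(\epsilon)$ be the supremum, over all such problems in $\RR^n$, all oracles and all $x_0\in Q$, of the first $k$ with $f(x_k)-f_*\leq\epsilon$. To treat every $p$ at once, define
$$r=\begin{cases}(\epsilon/\alpha)^{1/p}&\text{if }p<\infty\\ D&\text{if }p=\infty\ ,\end{cases}\qquad \kappa=\frac{\rho r^2}{\epsilon}\ ,\qquad \sigma=\frac{Mr}{\epsilon}\ .$$
Throughout, $\epsilon$ is small enough that $r\leq D$ and $\sigma>1$. Up to logarithms, $\kappa\propto1/\epsilon^{1-2/p}$ is the rate of the proximal point method and $\sigma^2\propto1/\epsilon^{2-2/p}$ is that of the subgradient method. The known bundle method rate is their product: if $\kappa\geq1$, then
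\begin{equation}\label{eq:known}
T_n(\epsilon)\leq\frac{68\,\kappa\sigma^2}{\beta(1-\beta)^2}\qquad\text{for every } n
\end{equation}
(see Appendix~\ref{app:known}). Our lower bounds assume
\begin{equation}\label{eq:regime}
\kappa\geq128/\beta\qquad\text{and}\qquad\sigma\geq200/\sqrt\beta\ .
\end{equation}
For $p>2$, this holds for all small $\epsilon$. For $p=2$, it holds for all small $\epsilon$ provided $\rho\geq128\alpha/\beta$.

Our first theorem shows that the dependence of~\eqref{eq:known} on $\kappa$ and $\sigma$ is exact.
\begin{theorem}\label{thm:high}
Suppose~\eqref{eq:regime} holds. Then $T_n(\epsilon)\geq\kappa/32$ for every $n\geq1$, and
$$T_n(\epsilon)\geq2^{-15}\frac{\beta}{1-\beta}\,\kappa\sigma^2\qquad\text{for every } n\geq\frac{\kappa\sigma^2}{1-\beta}\ .$$
\end{theorem}

\subsection{Improved Rates in Low Dimension}
The factor $\sigma^2$ in~\eqref{eq:known} comes from a bound of order $M^2/\rho\Delta(x)$ on the number of null steps at a center $x$. In low dimension, only the logarithm of this ratio matters.
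\begin{theorem}\label{thm:null}
Suppose only that (B1) holds. At any center $x$ with $\Delta(x)>0$, the method~\eqref{eq:method}--\eqref{eq:test} takes fewer than
$$2\left(163(n+2)^4\left\lceil\log_2\frac{4M^2}{(1-\beta)\rho\Delta(x)}\right\rceil\right)^{n+1}$$
null steps.
\end{theorem}
\begin{corollary}\label{cor:upper}
If $\kappa\geq1$, then
$$T_n(\epsilon)\leq2\left\lceil\frac{2\kappa}{\beta}\ln\frac{MD}{\epsilon}\right\rceil\left(163(n+2)^4\left\lceil\log_2\frac{8\sigma^2}{1-\beta}\right\rceil\right)^{n+1}.$$
\end{corollary}
\begin{proof}
We count descent steps in the usual way~\cite{Du2017,Diaz2023}. Let $x$ be a center with objective gap $G=f(x)-f_*>\epsilon$. Since $p\geq2$, (B2) and (B3) give $\rho\,\mathrm{dist}(x,X_*)^2\leq\kappa G$. Testing the point a fraction $1/\kappa$ of the way from $x$ to its nearest minimizer gives
\begin{equation}\label{eq:proxgap}
\Delta(x)\geq\frac G\kappa-\frac{\kappa G}{2\kappa^2}=\frac{G}{2\kappa}\ .
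\end{equation}
Hence a descent step multiplies the gap by at most $1-\beta/(2\kappa)$. The initial gap is at most $MD$, so at most $\lceil(2\kappa/\beta)\ln(MD/\epsilon)\rceil$ centers have gap above $\epsilon$. Each has $M^2/\rho\Delta(x)\leq2\sigma^2$ by~\eqref{eq:proxgap}, and Theorem~\ref{thm:null} bounds the iterations spent there.
\end{proof}
For example, with no growth bound and $n$ fixed, any fixed $\rho$ gives the rate $O(\log^{n+2}(1/\epsilon)/\epsilon)$. Choosing $\rho=\epsilon/D^2$ makes $\kappa=1$ and gives $O(\log^{n+2}(1/\epsilon))$.

\subsection{Lower Bounds in Low Dimension}
The exponential dependence on $n$ above cannot be avoided.
\begin{theorem}\label{thm:counter}
Suppose~\eqref{eq:regime} holds, and let $J,K\geq1$ be integers with
\begin{equation}\label{eq:budget}
140\,J^2K\,2^{(K-1)J}(K+1)^{J/2}\leq\sigma\ .
\end{equation}
For every $n\geq J+1$, there are a problem satisfying (B1)--(B3), an oracle, and a starting point with $f(x_0)-f_*>\epsilon$ for which the first $(K+1)^J$ iterations are all null steps.
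\end{theorem}
\begin{corollary}\label{cor:lower}
Suppose~\eqref{eq:regime} holds.
\begin{itemize}
\item[(i)] If $n\geq2$ and $\sigma$ is large enough in terms of $n$, then $T_n(\epsilon)\geq\left(\frac{\log_2\sigma}{2(n-1)}\right)^{n-1}$.
\item[(ii)] If $n\geq2\log_2\sigma$, then $T_n(\epsilon)\geq c\,\sigma^2/\log^4\sigma$ for an absolute constant $c>0$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $J=n-1$ and $K=\lfloor(\log_2\sigma)/(2J)\rfloor$. The left side of~\eqref{eq:budget} is then at most $\sqrt\sigma$ times a polynomial in $\log\sigma$. For (ii), take $K=1$ and the largest $J$ with $140J^22^{J/2}\leq\sigma$, which exists as $\sigma\geq200$. Then $J+1\leq2\log_2\sigma$, and maximality gives $2^{J+1}>\sigma^2/(140^2(J+1)^4)$.
\end{proof}

These results give every entry of Table~\ref{tab:rates}. Moreover, if $n=o(\log(1/\epsilon)/\log\log(1/\epsilon))$, the bound in Corollary~\ref{cor:upper} is still $\kappa\epsilon^{-o(1)}$. As in the textbook lower bounds, our examples depend on $\epsilon$ and specify which subgradient is returned at a kink. We do not determine the exact power of the logarithm in fixed dimension, nor, for $p>2$, the exact exponent when $n$ lies between logarithmic size and the threshold in Theorem~\ref{thm:high}.

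\section{Proofs of Theorems~\ref{thm:high}, \ref{thm:null} and~\ref{thm:counter}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:null}}
Each subproblem's solution is certified by at most $n+1$ cuts. We show that a long run of null steps forces some certificate to use cuts of more than $n+1$ different ages.

Replacing $f$ by $z\mapsto\rho(f(x+Mz/\rho)-f(x))/M^2$, and $Q$ accordingly, we may assume $M=\rho=1$, $x=0$ and $f(0)=0$. Put $\delta=(1-\beta)\Delta(0)$. For each iteration $j$ with center $0$ and each cut $\ell_i$, define
$$m_j=f_j(z_j)+\tfrac12\|z_j\|^2,\qquad V_j=f(z_j)-f_j(z_j),\qquad A_{ij}=\ell_i(z_j)-f_j(z_j)\ .$$
Since every cut lies below $f$ and none is discarded,
\begin{equation}\label{eq:signs}
A_{ij}\leq V_j=A_{jj}\ \text{ for all } i,\qquad A_{ij}\leq0\ \text{ for } i<j\ .
\end{equation}
The cuts are affine, so the matrix $A$ has rank at most $d:=n+2$. Set $\Lambda=\lceil\log_2(4/\delta)\rceil$ and $R=163d^4\Lambda$. We use three lemmas.

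\begin{lemma}\label{lem:basic}
For each iteration $k$ with center $0$, there are a set $I_k\subseteq\{0,\dots,k-1\}$ of size at most $n+1$ and positive weights $(\lambda^k_i)_{i\in I_k}$ summing to one such that
\begin{equation}\label{eq:certificate}
\sum_{i\in I_k}\lambda_i^kA_{ij}\geq m_k-m_j
\end{equation}
for every iteration $j$ with center $0$. Further, $-1/2\leq m_k\leq-\Delta(0)$. If $k$ is a null step, then
\begin{equation}\label{eq:progress}
\delta\leq(1-\beta)|m_k|\leq V_k\leq2\qquad\text{and}\qquad m_{k+1}-m_k\geq V_k^2/16\ .
\end{equation}
\end{lemma}
\begin{lemma}\label{lem:rank}
Let $d\geq3$ and $q=9d^2$. Suppose $C\in\RR^{q\times q}$ has unit diagonal, $|C_{ab}|\leq d$ for $a>b$, and $|C_{ab}|\leq1/(3d)$ for $a<b$. Then $C$ has rank greater than $d$.
\end{lemma}
\begin{lemma}\label{lem:blocks}
Let an interval $\mathcal B$ of null steps at center $0$ be split into $R$ nonempty consecutive blocks. Then some block $\mathcal B'$ has $I_k\cap(\mathcal B\setminus\mathcal B')\neq\emptyset$ for every $k\in\mathcal B'$.
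\end{lemma}

The theorem follows quickly from these. Suppose an interval $\mathcal B^0$ consists of $2R^{n+1}$ null steps at center $0$. Applying Lemma~\ref{lem:blocks} repeatedly with blocks of equal size gives
$$\mathcal B^0\supset\mathcal B^1\supset\dots\supset\mathcal B^{n+1}=\{k-1,k\}$$
such that $I_k$ meets each of the $n+1$ disjoint sets $\mathcal B^{l-1}\setminus\mathcal B^l$. Also $k-1\in I_k$. Indeed, for $j=k-1$ the right side of~\eqref{eq:certificate} is positive, while every term with $i<k-1$ is nonpositive. Thus $|I_k|\geq n+2$, a contradiction.

\subsubsection{Proof of Lemma~\ref{lem:basic}}
By the optimality condition for~\eqref{eq:method} and Carath\'eodory's theorem, some convex combination $\bar\ell=\sum_{i\in I_k}\lambda_i^k\ell_i$ of at most $n+1$ cuts active at $z_k$ has $z_k=\mathrm{proj}_Q(-\nabla\bar\ell)$. Since $0\in Q$, this gives $\|z_k\|\leq1$. Strong convexity gives
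$$\bar\ell(z)+\tfrac12\|z\|^2\geq m_k+\tfrac12\|z-z_k\|^2\qquad\text{for all } z\in Q\ .$$
Taking $z=z_j$ and subtracting $m_j$ proves~\eqref{eq:certificate}.

The model contains the cut at the center, so $-\|z\|\leq f_k(z)\leq f(z)\leq\|z\|$ on $Q$. Hence $-1/2\leq m_k\leq-\Delta(0)$ and $V_k\leq2$. If~\eqref{eq:test} fails, then $V_k>-(1-\beta)f_k(z_k)\geq(1-\beta)|m_k|\geq\delta$.

For such a null step, write $c=m_{k+1}-m_k\leq1/2$ and $s=\|z_{k+1}-z_k\|$. From $f_{k+1}\geq\bar\ell$ and the display above, $c\geq s^2/2$. The function $\ell_k+\frac12\|\cdot\|^2$ equals $m_k+V_k$ at $z_k$ and is $2$-Lipschitz on the unit ball, so $f_{k+1}\geq\ell_k$ gives $c\geq V_k-2s$. Together, $V_k\leq c+2\sqrt{2c}\leq4\sqrt c$.

\subsubsection{Proof of Lemma~\ref{lem:rank}}
We use the determinant potential familiar from linear bandits~\cite{Abbasi2011}. Let $t_b$ be the columns of $C$ and let $S_a=I+q\sum_{b\geq a}t_bt_b^T$, so that $S_{q+1}=I$. The bound above the diagonal gives $(S_{a+1})_{aa}\leq1+(q-1)=q$. By Cauchy--Schwarz,
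$$1=\langle e_a,t_a\rangle^2\leq(S_{a+1})_{aa}\ t_a^TS_{a+1}^{-1}t_a\leq q\,t_a^TS_{a+1}^{-1}t_a\ .$$
Hence $\det S_a=(1+q\,t_a^TS_{a+1}^{-1}t_a)\det S_{a+1}\geq2\det S_{a+1}$. If $C$ had rank at most $d$, then
$$2^{9d^2}\leq\det(I+qCC^T)\leq(1+q^3d^2)^d\leq(2^{10}d^8)^d\ .$$
This says $9d\leq10+8\log_2d$, which is false for $d\geq3$.

\subsubsection{Proof of Lemma~\ref{lem:blocks}}
Call the blocks $\mathcal B_1,\dots,\mathcal B_R$ in order. Suppose to the contrary that each $\mathcal B_a$ contains some $k_a$ for which every index in $I_{k_a}$ either lies in $\mathcal B_a$ or precedes $\mathcal B$. By~\eqref{eq:signs}, the latter indices can be dropped from~\eqref{eq:certificate}, giving
\begin{equation}\label{eq:local}
\sum_{i\in I_{k_a}\cap\mathcal B_a}\lambda_i^{k_a}A_{ij}\geq m_{k_a}-m_j\qquad\text{for all } j\in\mathcal B\ .
\end{equation}
We will extract from $A$ a matrix that contradicts Lemma~\ref{lem:rank}.

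For $2\leq a\leq R$, let $W_a\leq1$ be the total weight appearing in~\eqref{eq:local}, and define
$$\omega_a=\max_{j\in\mathcal B,\ j<k_a}\frac{m_{k_a}-m_j}{V_j}\ ,\qquad v_a=\min_{j\in\mathcal B,\ j\leq k_a}V_j\ .$$
By~\eqref{eq:signs}, \eqref{eq:progress} and~\eqref{eq:local}, we have $\delta^2/32\leq\omega_a\leq W_a$ and $\delta\leq v_a\leq2$. In particular, $W_a>0$. Let $i_a\in I_{k_a}\cap\mathcal B_a$ have the largest weight in~\eqref{eq:local}, and call that weight $w_a$. Then $i_a<k_a$ and $w_a\geq W_a/(n+1)$.

\emph{Selecting blocks.} The sequence $\omega_a$ is nondecreasing and $v_a$ is nonincreasing. Their ratio lies in $[\delta^2/64,1/\delta]$, which is covered by $3\Lambda$ intervals of the form $[t,2t]$. Since $R-1\geq162d^4\Lambda$, one of these intervals contains $\omega_a/v_a$ for at least $54d^4$ indices $a$. Let $s$ and $e$ be the first and last such indices, and set $E=\omega_sv_e$. Choosing $j\leq k_s$ with $V_j=v_s$ shows that
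$$m_{k_e}-m_{k_s}\leq m_{k_e}-m_j\leq\omega_ev_s\leq2\omega_sv_e=2E\ .$$
Split $[m_{k_s},m_{k_s}+2E]$ into $6d^2$ equal intervals. One of them contains $m_{k_a}$ for a set $\mathcal A\subseteq[s,e]$ of $9d^2$ indices. For all $a,b\in\mathcal A$, monotonicity then gives
\begin{equation}\label{eq:narrow}
|m_{k_b}-m_{k_a}|\leq\frac{E}{3d^2}\leq\frac{W_aV_{i_b}}{3d^2}\leq\frac{w_aV_{i_b}}{3d}\ .
\end{equation}

\emph{Bounding entries.} Define $C_{ab}=A_{i_ai_b}/V_{i_b}$ for $a,b\in\mathcal A$. This matrix has unit diagonal and rank at most $d$. We apply~\eqref{eq:local} with $j=i_b$. If $a<b$, then $k_a<j<k_b$ and every term on the left is nonpositive. Therefore
$$w_a|A_{i_aj}|\leq m_j-m_{k_a}\leq m_{k_b}-m_{k_a}\ ,$$
and~\eqref{eq:narrow} gives $|C_{ab}|\leq1/(3d)$. If $a>b$, then $j<k_a$ and the right side of~\eqref{eq:local} is nonnegative. Therefore
$$0\leq w_aA_{i_aj}+(W_a-w_a)V_j\leq w_a(A_{i_aj}+nV_j)\ ,$$
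and so $-n\leq C_{ab}\leq1$. This contradicts Lemma~\ref{lem:rank}.

\subsection{Proof of Theorem~\ref{thm:high}}
Both of our constructions are first carried out with no constraints and no growth bound. Growth is then added without changing the run, which is the idea behind rate lifting~\cite{Grimmer2019,Grimmer2021}.
\begin{lemma}\label{lem:transfer}
Let $F\colon\RR^{n_0}\to\RR$ be convex and $M$-Lipschitz with $F(0)=0$. Suppose the method, applied to $F$ on $\RR^{n_0}$, queries points $z_0,\dots,z_N$ with $\|z_i\|\leq r$ and $F(z_i)>\epsilon$. Then for every $n\geq n_0$, the same run occurs on a problem in $\RR^n$ satisfying (B1)--(B3) with $f_*=0$. In particular, $T_n(\epsilon)>N$.
\end{lemma}
\begin{proof}
Extend $F$ to $\RR^n$ by ignoring the new coordinates. Take $Q=B(0,r)$ and $f(x)=\max\{F(x),\epsilon\|x\|/r\}$. This function is $M$-Lipschitz and has $X_*=\{0\}$. If $p<\infty$, it is at least $\epsilon(\|x\|/r)^p=\alpha\|x\|^p$ on $Q$. Since $f\geq F$ with equality at each $z_i$, the same oracle answers are valid for $f$. Each unconstrained subproblem solution lies in $Q$, so it also solves~\eqref{eq:method}.
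\end{proof}
The small feasible set is not essential. If $p<\infty$ and $p\alpha D^{p-1}\leq M$, the same proof works with $Q=B(0,D)$ and $f=\max\{F,\alpha\|\cdot\|^p\}$.

In both constructions, points are written as $(u,y)$ with $u\in\RR$, and we use
$$\gamma=\frac{8\epsilon}{r}=\frac{8M}{\sigma}\leq\frac M2\ ,\qquad x_0=(r/2,0)\ .$$
Note that $\gamma/\rho=8r/\kappa$. Let $S=\lfloor\kappa/32\rfloor$. On the one-dimensional function $F(u)=\gamma u$, each iteration is a descent step of length $\gamma/\rho$. The first $S$ iterations stay in $[r/4,r/2]$, where $F\geq2\epsilon$. Lemma~\ref{lem:transfer} gives $T_n(\epsilon)\geq S+1\geq\kappa/32$.

For the second claim, we slow down these steps by adding the classical maximum of coordinates~\cite{Nesterov2004}. Define
$$\tau=\left\lfloor\frac{\beta\sigma^2}{256(1-\beta)}\right\rfloor\geq1\ ,\qquad\mu=\gamma\sqrt{\frac{(1-\beta)\tau}{\beta}}\leq\frac M2\ ,\qquad F(u,y)=\gamma u+\mu\max_{1\leq i\leq S\tau+1}y_i\ .$$
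Write $\one_k=e_1+\dots+e_k$, with $\one_0=0$. At $x_0$, let the oracle return $(\gamma,\mu\one_\tau/\tau)$. We claim that the successive trial points are
$$\hat z_k=\Big(\frac r2-\frac{s\gamma}{\rho},\ -\frac{\mu s}{\rho k}\one_k\Big)\qquad\text{for } k=\tau,\dots,S\tau,\text{ where } s=\lceil k/\tau\rceil\ ,$$
and that $\hat z_k$ is accepted exactly when $k=s\tau$. Coordinate $k+1$ of its $y$-part is zero, so $F(\hat z_k)=\gamma(r/2-s\gamma/\rho)$ and we may let the oracle return $(\gamma,\mu e_{k+1})$ there.

Inductively, the center and model used to compute $\hat z_k$ are
$$\Big(\frac r2-\frac{(s-1)\gamma}{\rho},\ -\frac{\mu}{\rho\tau}\one_{(s-1)\tau}\Big)\qquad\text{and}\qquad\gamma u+\mu\max\Big\{\frac{y_1+\dots+y_\tau}{\tau},\,y_{\tau+1},\dots,y_k\Big\}\ .$$
Every piece of this model is active at $\hat z_k$. The center minus $\hat z_k$ equals $(\gamma,\mu\lambda)/\rho$, where $\lambda=(s/k)\one_k-\one_{(s-1)\tau}/\tau$. This vector is nonnegative since $k\leq s\tau$, sums to one, and is constant on its first $\tau$ coordinates. Hence $(\gamma,\mu\lambda)$ is a subgradient of the model at $\hat z_k$, and $\hat z_k$ solves the subproblem. The test~\eqref{eq:test} reads $\gamma^2\geq\beta(\gamma^2+\mu^2s/k)$, which is equivalent to $k\geq s\tau$. This proves the claim.

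All of these points have $u\in[r/4,r/2]$ and $F\geq2\epsilon$. Since $k\geq s\tau/2$, they also have
$$\|y\|^2=\frac{\mu^2s^2}{\rho^2k}\leq\frac{2S\gamma^2}{\beta\rho^2}\leq\frac{4r^2}{\beta\kappa}\leq\frac{r^2}{32}\ .$$
Lemma~\ref{lem:transfer} therefore gives $T_n(\epsilon)\geq(S-1)\tau\geq\frac{\kappa}{64}\cdot\frac{\beta\sigma^2}{512(1-\beta)}$, as required.

\subsection{Proof of Theorem~\ref{thm:counter}}
The last example spends a new coordinate on every null step. Here we reuse $J$ coordinates as the digits of a counter. Advancing a digit switches off the cuts that held up the less significant digits, which then fall back to zero. The nesting is in the spirit of Klee and Minty~\cite{Klee1972}. For $K=1$, the cuts below are the lexicographic inequalities of integer programming (see~\cite{Conforti2021}). We additionally need them to be tangents of one convex function with a controlled Lipschitz constant.

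For $t\in\{0,\dots,K\}$, let $c_t=2^{-\min\{t,K-1\}}$ and define linear functions
$$\phi_t(h,s)=c_t\big((t+1)h-s\big)\ \text{ for } t<K\ ,\qquad\phi_K(h,s)=c_Kh\ .$$
Order the states $a\in\{0,\dots,K\}^J$ lexicographically, with $a_1$ most significant. Each state defines affine functions on $\RR^J$ and a point $\xi^a\in[0,K]^J$ by
$$H_0^a=1\ ,\qquad H_j^a(\xi)=\phi_{a_j}\big(H^a_{j-1}(\xi),\xi_j\big)\ ,\qquad L_a=H_J^a\ ,\qquad\xi_j^a=a_jh^a_{j-1}\ ,$$
where $h_j^a=c_{a_1}\cdots c_{a_j}$ and $h_0^a=1$. Set $\theta=2^{-(K-1)J}$, $\zeta=1+K+K/J$, and
$$P(\xi)=\frac{1}{2J^2K^2}\sum_{j=1}^J\zeta^{-j}(\xi_j+JK)^2\ .$$
At any point of $[0,K]^J$, the gradient $\pi=\nabla P$ has $\zeta^{-j}\leq JK\pi_j\leq(1+1/J)\zeta^{-j}$. Since $\zeta-1=K(1+1/J)$, summing geometric series gives
\begin{equation}\label{eq:prices}
K\sum_{j>i}\pi_j\leq\pi_i\ \text{ for all } i\ ,\qquad\sum_j\pi_j\leq\frac1{JK}\ .
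\end{equation}
The next two lemmas say that $L_a$ can be revealed at $\xi^a$, and that the earlier cuts lead to $\xi^a$.

\begin{lemma}\label{lem:tangent}
All states $a,b$ satisfy $L_b(\xi^a)\leq L_a(\xi^a)\in[\theta,1]$, and $L_b(\xi^a)\leq0$ if $b<a$. Every partial derivative of $L_b$ lies in $[-1,0]$.
\end{lemma}
\begin{lemma}\label{lem:next}
For each state $a$, let $\psi_a$ be the maximum of $0$, the functions $-2J\xi_j$ for $1\leq j\leq J$, and the functions $L_b$ for $b<a$. Then $\xi^a$ is the unique minimizer of $P+4\psi_a/\theta$.
\end{lemma}

We first finish the construction assuming these. Let $\bar a=(K,\dots,K)$ be the last state and $\bar\xi=\xi^{\bar a}$. Identify $y\in\RR^J$ with $\xi$ through $y_j=\gamma\zeta^{-j/2}(\xi_j-\bar\xi_j)/(\rho JK)$, and define
$$F(u,y)=\gamma u+\frac{\gamma^2}{\rho}\Big(\langle\nabla P(\bar\xi),\xi-\bar\xi\rangle+\frac4\theta\psi_{\bar a}(\xi)\Big)\ .$$
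Lemma~\ref{lem:tangent} gives $\psi_{\bar a}(\bar\xi)=0$, so $F(0)=0$ and $F(x_0)=4\epsilon$.

\emph{The run.} The oracle will always return the gradient given by one affine piece of $\psi_{\bar a}$, starting with the zero piece at $x_0$. Let $\psi$ be the maximum of the pieces returned so far. Our change of variables satisfies
$$\frac\rho2\|y\|^2=\frac{\gamma^2}{\rho}\big(P(\xi)-P(\bar\xi)-\langle\nabla P(\bar\xi),\xi-\bar\xi\rangle\big)\ .$$
Thus, while the center is $x_0$, the trial point has $u=r/2-\gamma/\rho$ and its $\xi$ minimizes $P+4\psi/\theta$.

The first $J$ iterations reveal the pieces $-2J\xi_j$ in order. Suppose the first $j-1$ of them are known, and let $\xi'$ consist of $j-1$ zeros followed by entries $-JK$. Then $\psi(\xi')=0$. The gradient $\nabla P(\xi')$ is nonnegative, is supported on the first $j-1$ coordinates, and has sum at most one. So $P(\xi)-P(\xi')\geq-\psi(\xi)$ for all $\xi$, and $\xi'$ is the trial point. By Lemma~\ref{lem:tangent} and $\xi^{(0,\dots,0)}=0$, every state $b$ has
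$$L_b(\xi')\leq L_b(0)+J^2K\leq2J^2K=-2J\xi'_j\ .$$
Hence the oracle may return the piece $-2J\xi_j$.

From then on, Lemmas~\ref{lem:tangent} and~\ref{lem:next} show inductively that the method visits $\xi^a$ for every $a<\bar a$ in order, with the oracle returning $L_a$. This gives $J+(K+1)^J-1\geq(K+1)^J$ trial points. They are distinct, since each one's piece is positive there and nonpositive at all later ones.

It remains to see that the center does stay at $x_0$. Every trial point above has $\psi_{\bar a}(\xi)\geq\theta$ and $|\xi_j-\bar\xi_j|\leq2JK$. By~\eqref{eq:prices}, its objective value is at least
$$F(x_0)+\frac{\gamma^2}{\rho}(-1-2+4)>F(x_0)\ ,$$
so it gives a null step.

\emph{The constants.} These points have $\|y\|\leq2\gamma/\rho$, as $\sum_j\zeta^{-j}\leq1$. Their norms are thus at most $r/2+24r/\kappa\leq r$. The linear part of $F$ has gradient norm at most $3\gamma$. Each piece of $\psi_{\bar a}$ has gradient norm at most $2J$ in $\xi$, and $\partial\xi_j/\partial y_j\leq\rho JK\zeta^{J/2}/\gamma$. Since $\zeta^J\leq e(K+1)^J$, the Lipschitz constant of $F$ is at most
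$$3\gamma+\frac{8\gamma J^2K\zeta^{J/2}}{\theta}\leq\frac{17\gamma J^2K(K+1)^{J/2}}{\theta}\leq M\ ,$$
where the last step uses $\gamma=8M/\sigma$ and~\eqref{eq:budget}. Lemma~\ref{lem:transfer} completes the proof.

\subsubsection{Proof of Lemma~\ref{lem:tangent}}
In each $\phi_t$, the coefficient of $h$ lies in $(0,1]$ and that of $s$ lies in $[-1,0]$. The chain rule then gives the claim about partial derivatives. For digits $t,t'$, the inequality $1+l\leq2^l$ for integers $l\geq0$ gives
$$\phi_t(1,t')\leq c_{t'}\ \text{ with equality if } t=t'\ ,\qquad\phi_t(1,t')\leq0\ \text{ if } t<t'\ .$$
By induction on $j$, it follows that
$$H_j^b(\xi^a)\leq\phi_{b_j}(h_{j-1}^a,\,a_jh_{j-1}^a)=h^a_{j-1}\phi_{b_j}(1,a_j)\leq h_j^a\ ,$$
with equality throughout if $b=a$. Taking $j=J$ proves the first claim, since $\theta\leq h_J^a\leq1$. If $b<a$, the same display gives $H_j^b(\xi^a)\leq0$ at the first position $j$ where the states differ. This sign persists for all larger $j$ because $\xi^a\geq0$.

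\subsubsection{Proof of Lemma~\ref{lem:next}}
Fix any $\xi\in\RR^J$ and define the slacks $s_j=\xi_j-a_jH^a_{j-1}(\xi)$. If $a_j=0$, then $\psi_a(\xi)\geq-2Js_j$. If $a_j\geq1$, the state $b=(a_1,\dots,a_{j-1},a_j-1,K,\dots,K)$ precedes $a$ and has $L_b(\xi)=-c_{a_j-1}c_K^{J-j}s_j$. Both coefficients are at least $\theta$ in magnitude, so
\begin{equation}\label{eq:penalty}
\psi_a(\xi)\geq\theta\max\{0,-s_1,\dots,-s_J\}\ .
\end{equation}
In terms of the slacks, $H_j^a=c_{a_j}(H^a_{j-1}-s_j)$ if $a_j<K$, and $H_j^a=c_KH^a_{j-1}$ otherwise. Hence $H^a_{j-1}(\xi)=h^a_{j-1}-\sum_{i<j}\eta_{ij}s_i$ for constants $\eta_{ij}\in[0,1]$, and
$$\xi_j-\xi_j^a=s_j-a_j\sum_{i<j}\eta_{ij}s_i\ .$$
With $\pi=\nabla P(\xi^a)$, convexity now gives
$$P(\xi)-P(\xi^a)\geq\langle\pi,\xi-\xi^a\rangle=\sum_i\Big(\pi_i-\sum_{j>i}a_j\eta_{ij}\pi_j\Big)s_i\ .$$
By~\eqref{eq:prices}, the coefficients of the $s_i$ are nonnegative and sum to at most one. So~\eqref{eq:penalty} yields $P(\xi)+\psi_a(\xi)/\theta\geq P(\xi^a)$. Since $\psi_a\geq0$ and $\psi_a(\xi^a)=0$ by Lemma~\ref{lem:tangent}, the point $\xi^a$ minimizes $P+4\psi_a/\theta$. It is the only minimizer because $P$ is strongly convex.

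\appendix
\section{Derivation of the Dimension-Free Rate}\label{app:known}
We prove~\eqref{eq:known} by the argument of~\cite{Kiwiel2000,Diaz2023}. In the normalization of Lemma~\ref{lem:basic}, each null step has
$$\frac1{|m_{k+1}|}-\frac1{|m_k|}\geq\frac{m_{k+1}-m_k}{m_k^2}\geq\frac{(1-\beta)^2}{16}\ ,$$
while $\Delta(0)\leq|m_k|\leq1/2$ throughout. Undoing the normalization, at most $17M^2/((1-\beta)^2\rho\Delta(x))$ iterations have center $x$, including the final descent step. The objective gaps $G$ of successive centers contract by $1-\beta/(2\kappa)$, so the sum of $1/G$ over centers with $G>\epsilon$ is at most $2\kappa/(\beta\epsilon)$. Combining this with~\eqref{eq:proxgap} gives
$$T_n(\epsilon)\leq\frac{17M^2}{(1-\beta)^2\rho}\cdot2\kappa\cdot\frac{2\kappa}{\beta\epsilon}=\frac{68\,\kappa\sigma^2}{\beta(1-\beta)^2}\ .$$

\end{document}
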